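# Learning Graph Algorithms Exactly from Inputs and Outputs by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees that a graph neural network (GNN) executes an algorithm exactly either train it on the algorithm's instructions or assume that optimization has succeeded. We prove that gradient descent can find the algorithm from input–output examples alone. A single finite-width GNN, with shared complex weights and a bilinear aggregator, is initialized at random and trained end to end on the squared loss. The labels are moved gradually from the network's initial predictions to their true values. Each example is a tree labeled with one number, the algorithm's output at the root. With high probability, after finitely many steps and with its hidden vectors quantized, the network is correct on every graph, of any size and degree. The result covers every deterministic LOCAL algorithm with finitely many input labels, bounded aggregated messages and a fixed number of rounds, whatever its local memory. It also covers finite-state dynamic programs run for any number of rounds. At minimal width, the number of examples is exactly optimal for the architecture. For instance, one-bit labels on trees with at most four nodes suffice to learn Bellman–Ford with distances up to $M$ in $\mathrm{poly}(M)$ steps.

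## 1 Introduction

Neural algorithmic reasoning rests on the hope that a network trained on small solved instances will discover a procedure that works on all instances. This requires three things. Training must succeed on a nonconvex loss with shared weights. The network must invent the intermediate variables that the labels do not show. Finally, the learned procedure must be exact, since it will be iterated far beyond the training range (György et al., 2025).

Current theory establishes these separately. Nerem et al. (2025) and Wittig et al. (2026) prove that GNNs with a sufficiently small regularized loss extrapolate, but not that training reaches such a loss. Fetrat Qharabagh et al. (2026) do analyze training, and obtain exact execution of LOCAL algorithms on bounded-degree graphs with an ensemble of infinite-width networks. However, their training set is the list of the algorithm's instructions, and their encoder tests which instructions apply. The program must be known before training begins.

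In this work, we obtain all three properties together. The network sees only inputs and final outputs. All weights start from independent Gaussians and are trained jointly by backpropagation. The guarantee holds for every algorithm whose input–output behavior has finite *rank*, a measure of the information that must cross a cut of a tree. It requires no ensemble and no bound on the size or degree of the test graph.

The proof uses a family of training sets on which the number of examples equals the number of degrees of freedom of the network. Outside one hypersurface, the outputs on such a set can be moved freely, and they determine the network's behavior on all graphs. With complex weights, the segment from the initial outputs to the true labels misses this hypersurface, and gradient descent can follow it.

## 2 Related Work

Our starting point is Fetrat Qharabagh et al. (2026), which extends the instruction-level results of Back de Luca et al. (2025) to graphs. We compare with it in Section 6. Xu et al. (2020) analyze algorithmic alignment with auxiliary labels for each module and leave the end-to-end case open. Nerem et al. (2025), Wittig et al. (2026) and Numeroso (2026) derive size-independent guarantees from accuracy on finitely many instances, taking that accuracy as a hypothesis. Papazov et al. (2026) train multilinear controllers on action traces, extract discrete machines, and verify them afterwards. Their evidence that training succeeds is empirical.

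Our network is a weighted tree automaton. The description of these automata by Hankel matrices is classical (Bozapalidis and Louscou-Bozapalidou, 1983). So is their identification by dedicated query or spectral algorithms (Angluin, 1987; Beimel et al., 2000; Marušić and Worrell, 2015; Rabusseau et al., 2019). Our training sets are their observation tables, and Lemmas A.2 and A.3 restate this theory. Our contribution is that gradient descent on the end-to-end loss finds the automaton. Hardt et al. (2018) prove a result of this kind for linear dynamical systems, under conditions on the target system. We know of none for general message-passing algorithms.

Two further ideas are borrowed. Following a random complex path to avoid singularities is the basis of homotopy methods for polynomial systems (Shub and Smale, 1993). Symmetries of a network yield conserved quantities (Du et al., 2018; Zhao et al., 2023), which Lindsey and Menon (2025) connect to the convexity of Kempf and Ness (1979) in deep linear networks. We use that convexity to bound the weights during training.

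## 3 Background and Notation

Graphs are finite and undirected. Nodes have labels $x_v$ in a finite set $\mathcal X$, and edges have labels in a finite set $\mathcal E$. We put $\Sigma=\mathcal X\times\mathcal E$ and write $\alpha(u,v)\in\Sigma$ for the labels of $u$ and $uv$. The *view* $T_L(v)$ is the labeled rooted tree of non-backtracking walks of length at most $L$ from $v$. Norms are Euclidean for vectors and parameter collections, and spectral for matrices. We write $A^*$ for the adjoint, $A^+$ for the pseudoinverse, and $\sigma_i(A)$ for the $i$-th largest singular value.

**Distributed computation:** We use the following form of the LOCAL model.

> **Model 1.** Messages lie in a finite commutative monoid $\mathcal M$. Each node starts in a state determined by its label. In each of $L$ rounds, every node broadcasts a message determined by its state. Each edge transforms the message by a map $\mathcal M\to\mathcal M$ determined by its label. Every node then updates its state from the sum of the messages it receives. At the end, each node outputs an integer determined by its state.

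States and updates are unrestricted. The bounded-degree model of Fetrat Qharabagh et al. (2026) is a special case: let $\mathcal M$ consist of the multisets of at most $D$ messages and one absorbing element, and include identifiers and initial data in the node labels. By induction on the rounds, the output at $v$ equals the output at the root of $T_L(v)$ (cf. Angluin, 1980). It therefore suffices to learn the algorithm on trees.

**Terms and targets:** A *term* is an expression

$$t::=\emptyset\ \mid\ \alpha(t)\ \mid\ t\oplus t',\qquad \alpha\in\Sigma .$$

It describes a forest to be hung from a parent node. The term $\emptyset$ is the empty forest, $\oplus$ is union, and $\alpha(t)$ is one child, with node and edge labels $\alpha$, from which $t$ hangs. We write $\omega(t_1,\dots,t_j)$, with $j\in\{0,1,2\}$, for any of the three forms. An *example* $w=x(t)$ adds a root labeled $x$. The sizes $|t|$ and $|w|$ count symbols.

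A *target* $f$ assigns to each example a number that depends only on the unordered rooted tree it describes. An algorithm defines a target through its output at the root.

**Rank:** A *letter* is one of the maps $t\mapsto\alpha(t)$ or $t\mapsto t\oplus q$. We write the latter as $\oplus q$ and call $q$ its *side term*. A *context* is a word $s=xb_1\cdots b_i$, with $x\in\mathcal X$ and $i\ge0$ letters, and $s[t]=x(b_1(\cdots b_i(t)))$. The *rank* $r$ of $f$ is the rank of the infinite matrix $(f(s[t]))_{s,t}$. Two terms are *equivalent* if their columns in this matrix are equal. We always assume $f\not\equiv0$.

## 4 The Neural Network Architecture

A network of width $n$ has parameters

$$\theta=\big(W_\emptyset\in\mathbb C^n,\ \ (W_\alpha\in\mathbb C^{n\times n})_{\alpha\in\Sigma},\ \ W_\oplus\in\mathbb C^{n\times n^2},\ \ (a_x\in\mathbb C^{1\times n})_{x\in\mathcal X}\big),$$

shared by all nodes and rounds. There are $m=n+|\Sigma|n^2+n^3+|\mathcal X|n$ of them. Starting from $h^{(1)}_{u\to v}=W_{\alpha(u,v)}W_\emptyset$, it computes

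$$h^{(i+1)}_{u\to v}=W_{\alpha(u,v)}\operatorname{AGG}\{h^{(i)}_{u'\to u}:u'\in\mathcal N_u\setminus\{v\}\},\qquad \mathrm{out}_v=a_{x_v}\operatorname{AGG}\{h^{(L)}_{u\to v}:u\in\mathcal N_v\}.\tag{1}$$

Here $\mathcal N_u$ is the set of neighbors of $u$. The aggregator returns $W_\emptyset$ on an empty list. Otherwise it combines its arguments by $(h,h')\mapsto W_\oplus(h\otimes h')$, in any order and bracketing, with $W_\emptyset$ allowed as padding. Messages on directed edges follow Dai et al. (2016), and the learned binary aggregator follows Ong and Veličković (2022).

On terms and examples, the network computes

$$h_\theta(\omega(t_1,\dots,t_j))=W_\omega\big(h_\theta(t_1)\otimes\cdots\otimes h_\theta(t_j)\big),\qquad f_\theta(x(t))=a_xh_\theta(t).$$

Unrolling (1) shows that $\mathrm{out}_v=f_\theta(w)$ for an example $w$ describing $T_L(v)$. Hence a network that is correct on all examples is correct on all graphs, under every aggregation order. Each context $s$ has a row vector $o_s$ with $f_\theta(s[t])=o_sh_\theta(t)$, so $f_\theta=f$ requires $n\ge r$.

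**Training set:** A *design of order $n$* consists of a set $P$ of $n$ terms and a set $S$ of $n$ contexts. The set $P$ is closed under taking subterms. The set $S$ is closed under deleting the last letter, and its side terms lie in $P$. The training inputs are

$$\mathcal D=\{x(p):x\in\mathcal X,\ p\in P\}\ \cup\ \{s[\omega(p_1,\dots,p_j)]:s\in S,\ p_i\in P,\ \text{all }\omega\},$$

and the labels are $y=(f(w))_{w\in\mathcal D}$. Distinct expressions count as distinct examples. Note that $\mathcal D$ contains every $s[p]$. The design is *complete* if the matrix $H_y=(f(s[p]))_{s\in S,p\in P}$ has rank $r$. We use a network whose width is the order of the design.

**Training:** Let $\Phi(\theta)=(f_\theta(w))_{w\in\mathcal D}$, with Jacobian $J(\theta)$. The entries of $\theta_0$ are independent standard complex Gaussians. We run gradient descent on $\frac12\|\Phi(\theta)-y_k\|^2$ with respect to real and imaginary parts:

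$$\theta_{k+1}=\theta_k-\eta J(\theta_k)^*\big(\Phi(\theta_k)-y_k\big),\qquad y_0=\Phi(\theta_0),\qquad y_{k+1}=(1-\gamma)y_k+\gamma y.\tag{2}$$

**Quantization:** To stop errors from accumulating at inference, we fix a finite set $\mathcal C$ of unlabeled terms, the *codebook*. It is *complete* if every term is equivalent to one of its members. Let $O$ be the matrix with rows $o_s$, $s\in S$. After every operation $W_\omega$, the *quantized network* replaces the result $h$ by a vector $h_\theta(c)$, $c\in\mathcal C$, that minimizes $\|O(h-h_\theta(c))\|$. It rounds the final output to the nearest integer. When $n=r$, plain Euclidean distance can be used instead.

## 5 Learnability of the LOCAL Model from Inputs and Outputs

We state the main result informally here. Theorem A.11 is the precise version.

**Theorem 5.1 (End-to-end exact learning, informal).** *Let $f$ be a target of finite rank $r$. Train the GNN by (2) on any complete design, of order $n$, with sufficiently small $\eta$ and $\gamma$. With probability at least $1-\delta$, the following hold.*

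1. *Training drives the error on every example to zero. If $n=r$, it does so at a geometric rate, and the weights converge to a network that computes $f$.*
2. *If $f$ is integer-valued and the codebook is complete, then after $\Lambda^{\mathrm{poly}(\ell)}$ steps the quantized network outputs $f(T_L(v))$ for all graphs, nodes $v$ and round counts $L$ simultaneously. Here $\ell$ bounds the sizes of the training examples and codebook terms, and $\Lambda=\max\{2,n,|\Sigma|,\|y\|_\infty,1/\sigma_r(H_y),1/\delta\}$.*

*Every algorithm in Model 1 has rank $r\le|\mathcal M|^{2L}$, a complete codebook, and a complete design of order $r$. Moreover, given only the label sets, $|\mathcal M|$, $L$, the output range and $\delta$, one choice of training inputs, width, codebook and step sizes works for all such algorithms.*

*Proof outline.* For a vector $z\in\mathbb C^{\mathcal D}$ of training outputs, let $H(z)=(z_{s[p]})_{s\in S,p\in P}$.

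**Training outputs determine the network.** Every $z$ with $\det H(z)\ne0$ is produced by exactly one network, up to a change of basis of the hidden space. At such networks the Jacobian is onto, and a small training error implies a small error on every example (Appendix A.2).

**The labels avoid the singular set.** The labels $y_k$ move along a real segment, while $\{\det H=0\}$ has real codimension two. We need a quantitative form of this observation for a matrix with heavily dependent entries. We show that $\sigma_{\min}(H(z))$ controls the distance from $z$ to the singular set, and then bound the Gaussian measure of a tube around a complex hypersurface (Appendix A.3).

**The weights stay bounded.** The hidden basis could still degenerate. Gradient descent nearly conserves the derivative of $\|\theta\|^2$ along changes of basis, and convexity turns this into a bound on $\|\theta\|$ (Appendix A.4).

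An induction then shows that $\Phi(\theta_k)$ tracks $y_k$. Once the error on short examples is small, quantization selects the correct equivalence class at every operation (Appendix A.5). ∎

## 6 Results

We now apply the theorem to specific algorithms. Each statement about training holds with probability at least $1-\delta$, and the proofs are in Appendix B. One trained network serves all graphs and all numbers of rounds $L\ge1$.

**Theorem 6.1 (Message Flooding).** *Let the nodes hold values in $\{0,\dots,M\}$, with $0$ meaning no message. The GNN of width $M+1$, trained for $\mathrm{poly}(M/\delta)$ steps on $O(M^3)$ trees with at most three nodes and then quantized, outputs at every node the largest value within $L$ hops.*

**Theorem 6.2 (Bellman–Ford and BFS).** *Let some nodes be sources, and let edges have weights in $\{0,\dots,M\}$. Label a tree with one bit, which says whether its root is within distance $M$ of a source. There are $O(M^3)$ trees with at most four nodes such that the GNN of width $M+2$, trained on them for $\mathrm{poly}(M/\delta)$ steps and then quantized, has two properties.*

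1. *It decides at every node whether a source is reachable by a path with at most $L$ edges and weight at most $M$.*
2. *It has $M+2$ distinct codewords, indexed by $0,\dots,M,\infty$. The vector aggregated at a non-source node is the codeword of its Bellman–Ford distance after $L$ rounds, with distances above $M$ read as $\infty$.*

The network thus recovers the distances although no label contains one. Unit weights give the BFS levels.

**Theorem 6.3 (Finite-state dynamic programs).** *Consider a recursion of the form (1) in which messages lie in a finite commutative monoid $\mathcal M$, aggregation is its sum, and the message maps and integer readouts are arbitrary. A GNN of width at most $|\mathcal M|$, trained on $O(|\mathcal M|^3+|\Sigma||\mathcal M|^2)$ examples for finitely many steps and then quantized, computes its outputs exactly.*

**Theorem 6.4 (Optimal number of examples).** *A design of order $n$ has exactly $m-n^2$ training examples. For $n=r$ this is optimal for every target of rank $r$: any smaller set of correctly labeled examples is fitted exactly by infinitely many width-$r$ networks that compute different functions.*

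**Comparison with Fetrat Qharabagh et al. (2026).**

*(a) Supervision.* Their labels and encoder are built from the program. Here the algorithm is a black box, and the training inputs need not depend on it.

*(b) Training.* They train an ensemble of infinite-width local modules and assemble the GNN afterwards. We train one finite network through all of its rounds.

*(c) Graphs.* Their construction needs a degree bound and a distance-two coloring. Ours needs these only if the algorithm does.

*(d) Cost.* Their training set grows linearly with the number of message bits. Ours is polynomial in the rank, which is independent of local memory but can be exponential in the number of bits communicated.

## 7 Limitations and Future Work

Our analysis uses a multilinear architecture with complex weights, exact arithmetic, annealed labels and a structured training set. We do not prove convergence of gradient descent with fixed labels, real weights or ReLU modules, and we report no experiments. The step bound is polynomial only for training trees of bounded size, and it depends on $\sigma_r(H_y)$. Both are controlled in Theorems 6.1 and 6.2, but for a general LOCAL algorithm the bound can be very large. The main open problems are to make the dependence on $\ell$ polynomial and to allow independently sampled training graphs.

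# Appendix

Appendix A proves the main theorem, following the outline in Section 5. Appendix B proves the results of Section 6.

## A Proof of Theorem 5.1

### A.1 Rank and complete designs

The first lemma is the rank bound of communication complexity (Mehlhorn and Schmidt, 1982).

**Lemma A.1.** *Every algorithm in Model 1 has rank at most $|\mathcal M|^{2L}$.*

*Proof.* In $s[t]$, the forest $t$ hangs from a node $v$ of $s$. A *transcript* $\tau$ lists, for each round, the broadcast of $v$ and the sum of the messages that $v$ receives from $t$. There are $|\mathcal M|^{2L}$ transcripts.

Say that $t$ agrees with $\tau$ if it returns the listed sums when fed the listed broadcasts. Say that $s$ agrees with $\tau$ if $v$ makes the listed broadcasts when fed the listed sums, and let $\mathrm{out}(s,\tau)$ be the root's output in that run. Messages depend only on earlier rounds, so exactly one transcript agrees with both, namely the true one. Hence

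$$f(s[t])=\sum_\tau \mathrm{out}(s,\tau)\,\mathbf 1[s\text{ agrees with }\tau]\cdot\mathbf 1[t\text{ agrees with }\tau].\qquad∎$$

Let $\bar v(t)=(f(s[t]))_s$ be the column of $t$, and let $\bar V$ be the $r$-dimensional span of these columns.

**Lemma A.2.**

1. *There are multilinear maps $\bar W_\omega$ on $\bar V$ with $\bar v(\omega(t_1,\dots,t_j))=\bar W_\omega(\bar v(t_1),\dots,\bar v(t_j))$. In particular, every $\omega$ preserves equivalence.*
2. *There is a complete design of order $r$ in which all sizes $|p|$ and $|s[\emptyset]|$ are at most $r2^r$.*
3. *If $f$ takes at most $N$ values, there is a complete codebook whose terms have size less than $2^{N^r}$.*

*Proof.* (1) For a letter $b$, the entry of $\bar v(b(t))$ at $s$ is the entry of $\bar v(t)$ at $sb$. So $\bar v(\alpha(t))$ is linear in $\bar v(t)$, and so is $\bar v(t\oplus q)$ for fixed $q$. Since $\bar v(t\oplus q)=\bar v(q\oplus t)$, the latter respects linear relations in both arguments and extends to a bilinear map.

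(2) Start with no terms in $P$. Repeatedly add a term $\omega(p_1,\dots,p_j)$, with $p_i\in P$, whose column is outside the current span. When this stops, the span is closed under all $\bar W_\omega$, so it equals $\bar V$. The $i$-th term has size less than $2^i$.

Next, view contexts as coordinate functionals on $\bar V$. Repeatedly add to $S$ a context $x$, or a context $sb$ with $s\in S$ and side terms in $P$, that is outside the current span of functionals. The final span contains every $x$. It is closed under appending any letter, because the columns of $P$ span $\bar V$. It is therefore the whole dual space, so $|S|=r$ and $H_y$ is invertible. Each context has at most $r-1$ letters, each contributing at most $2^r$ symbols.

(3) By (2), the class of $t$ is determined by the $r$ values $f(s[t])$, $s\in S$. So there are at most $N^r$ classes. Run the greedy construction of $P$, now adding a term whenever its class is new. By (1), every class is reached. ∎

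From now on, fix a complete design of order $n$, a bound $\ell$ on the sizes of its training examples, $\delta\in(0,1)$, and

$$\Lambda\ge\max\{2,\ n,\ |\Sigma|,\ \|y\|_\infty,\ 1/\sigma_r(H_y),\ 1/\delta\}.$$

We have $\ell\ge4$, since $\mathcal D$ contains some $x(\emptyset\oplus\emptyset)$. Call a quantity *moderate* if it is at most $\Lambda^{\ell^C}$ for an absolute constant $C$. Sums, products and $\ell$-th powers of moderate quantities are moderate, and we apply these rules a bounded number of times. Both $m$ and $|\mathcal D|\le m$ are moderate.

### A.2 Training outputs determine the network

For $z\in\mathbb C^{\mathcal D}$, define the following arrays, each linear in $z$:

$$H(z)=(z_{s[p]})_{s,p},\qquad T_\omega(z)=(z_{s[\omega(p_1,\dots,p_j)]})_{s,(p_1,\dots,p_j)},\qquad \mathsf a_x(z)=(z_{x(p)})_p .$$

Let $X(\theta)$ have columns $h_\theta(p)$, $p\in P$, and let $O(\theta)$ have rows $o_s$, $s\in S$. For $z=\Phi(\theta)$,

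$$H(z)=OX,\qquad T_\omega(z)=OW_\omega X^{\otimes j},\qquad \mathsf a_x(z)=a_xX.\tag{3}$$

A matrix $g\in GL_n(\mathbb C)$ acts linearly on parameters by $W_\omega\mapsto gW_\omega(g^{-1})^{\otimes j}$ and $a_x\mapsto a_xg^{-1}$. We write $g\cdot\theta$ for this action, which preserves $f_\theta$. Identify $\mathbb C^n$ with $\mathbb C^P$, with standard basis $(\mathbf e_p)$. If $H(z)$ is invertible, the *canonical network* $\theta^c(z)$ has

$$W^c_\omega(z)=H(z)^{-1}T_\omega(z),\qquad a_x=\mathsf a_x(z).$$

It is used only in the analysis.

**Lemma A.3.** *If $H(z)$ is invertible, then $X(\theta^c(z))=I$ and $\Phi(\theta^c(z))=z$. Every $\theta$ with $\Phi(\theta)=z$ equals $X(\theta)\cdot\theta^c(z)$.*

*Proof.* If $p=\omega(p_1,\dots,p_j)\in P$, the column $(p_1,\dots,p_j)$ of $T_\omega(z)$ is the column $p$ of $H(z)$. By induction, $h(p)=\mathbf e_p$.

Next, $o_s$ is row $s$ of $H(z)$ for every $s\in S$. This holds by definition for $s=x$. If it holds for $s$, then

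$$o_sW^c_\omega(\mathbf e_{p_1}\otimes\cdots\otimes\mathbf e_{p_j})=z_{s[\omega(p_1,\dots,p_j)]}.$$

In particular, $o_{sb}\mathbf e_p=z_{s[b(p)]}$ when $sb\in S$, which completes the induction. The same display and the definition of $a_x$ give $\Phi(\theta^c(z))=z$. The last claim follows from (3). ∎

**Lemma A.4.** *Let $\kappa\ge1$, $\|H(z)^{-1}\|\le\kappa$ and $\|z'-z\|\le1/(2n\kappa)$.*

1. *We have $\|H(z')^{-1}\|\le2\kappa$ and $\|\theta^c(z')-\theta^c(z)\|\le3m\kappa(1+\|\theta^c(z)\|)\|z'-z\|$.*
2. *Suppose $z=\Phi(\theta)$ and $\|\theta\|\le R$, with $R\ge1$. Then $X^{\pm1}$ and $O^{\pm1}$ have norm at most $\kappa nR^\ell$. With $\Gamma=6m(\kappa nR^\ell)^7$, there is $\theta'$ such that $\Phi(\theta')=z'$ and $\|\theta'-\theta\|\le\Gamma\|z'-z\|$. Moreover, $J(\theta)J(\theta)^*\succeq\Gamma^{-2}I$.*

*Proof.* Put $\zeta=z'-z$. We have $\|H(\zeta)\|\le n\|\zeta\|$, and the arrays $T_\omega(\zeta)$ and $\mathsf a_x(\zeta)$ together have Euclidean norm at most $\sqrt m\|\zeta\|$. Part (1) follows from

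$$W^c_\omega(z')-W^c_\omega(z)=H(z')^{-1}\big(T_\omega(\zeta)-H(\zeta)W^c_\omega(z)\big).$$

For (2), the columns of $X$ and rows of $O$ have norm at most $R^\ell$. Also $X^{-1}=H^{-1}O$ and $O^{-1}=XH^{-1}$. The actions of $X^{\pm1}$ on parameters thus have norm at most $(\kappa nR^\ell)^3$, and $\|\theta^c(z)\|\le(\kappa nR^\ell)^3R$. Take $\theta'=X(\theta)\cdot\theta^c(z')$ and apply (1). Differentiating $\Phi(\theta')=z'$ at $z'=z$ gives a right inverse of $J(\theta)$ with norm at most $\Gamma$. ∎

**Lemma A.5 (Extrapolation).** *Suppose $z=\Phi(\theta)$, $H(z)$ is invertible, and $\|\theta^c(z)\|$ is moderate. Then there is a moderate $K'$ such that $|f_\theta(w)-f(w)|\le\|z-y\|K'^{|w|}$ for every example $w$.*

*Proof.* Let $v(t)=(f(s[t]))_{s\in S}$. By completeness, restriction to $S$ maps $\bar V$ isomorphically onto the column space of $H_y$. Under this isomorphism, the maps $\bar W_\omega$ and the readouts $\bar v(t)\mapsto f(x(t))$ become

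$$\widetilde W_\omega=T_\omega(y)(H_y^+)^{\otimes j},\qquad \tilde a_x=\mathsf a_x(y)H_y^+ .$$

These have moderate norm and satisfy $\widetilde W_\omega H_y^{\otimes j}=T_\omega(y)$ and $\tilde a_xH_y=\mathsf a_x(y)$.

By Lemma A.3 we may assume $\theta=\theta^c(z)$. Put $\epsilon=\|z-y\|$. We have

$$H_yW^c_\omega-\widetilde W_\omega H_y^{\otimes j}=H(y-z)W^c_\omega+T_\omega(z-y).$$

Choose a moderate $B\ge1$ such that this difference has norm at most $B\epsilon$, and such that $B$ bounds $\|\widetilde W_\omega\|$, $\|\tilde a_x\|$ and $(1+\|H_y\|)\|\theta\|$. Then $h_\theta(t)$, $H_yh_\theta(t)$ and $v(t)$ all have norm at most $B^{|t|}$. For $t=\omega(t_1,\dots,t_j)$, the error $E(t)=\|H_yh_\theta(t)-v(t)\|$ satisfies

$$E(t)\le\epsilon B^{|t|}+\sum_iB^{|t|-|t_i|}E(t_i).$$

Hence $E(t)\le\epsilon|t|B^{|t|}$. For $w=x(t)$, the output error is at most $|\mathsf a_x(z-y)h_\theta(t)|+BE(t)\le\epsilon(2B)^{|w|}$. ∎

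### A.3 The labels avoid the singular set

Entries of $H(z)$ repeat, so a nearby singular matrix need not have the form $H(z')$. The next lemma finds one that does.

**Lemma A.6.** *The polynomial $\det H(z)$ is not identically zero. There is $c_\ell>0$, with $1/c_\ell$ moderate, such that every $z$ is within distance $2\sigma_{\min}(H(z))/c_\ell$ of a point $z'$ with $\det H(z')=0$.*

*Proof.* We first show that, for unit vectors $u\in\mathbb C^S$ and $v\in\mathbb C^P$, the functional $\zeta\mapsto u^{\top}H(\zeta)v$ has norm at least

$$c_\ell=\frac{3}{4(\ell+1)}\,3^{-2\ell(4\ell+1)}.$$

Its coefficient vector is $(u\star v)_w=\sum_{s[p]=w}u_sv_p$. Every term is uniquely a word of letters applied to $\emptyset$, and $s[p]$ is the concatenation of the two words. Let $u^i$ and $v^j$ be the parts of $u$ and $v$ supported on words with $i$ and $j$ letters, where $0\le i,j\le\ell$. Denote their norms by $U_i$ and $V_j$. Concatenation is injective for fixed lengths, so $\|u^i\star v^j\|=U_iV_j$.

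For an integer $k\ge0$, let $i(k)$ and $j(k)$ be the smallest maximizers of $U_i3^{ki}$ and $V_j3^{kj}$. Both are nondecreasing in $k$, so the pair changes at most $2\ell$ times. It therefore takes the same value $(i,j)$ at $k-1$, $k$ and $k+1$ for some $1\le k\le4\ell+1$. Maximality at $k\pm1$ gives

$$U_{i+d}3^{k(i+d)}\le3^{-|d|}U_i3^{ki},$$

and likewise for $V$. Thus $U_{i+d}V_{j-d}\le9^{-|d|}U_iV_j$. The part of $u\star v$ on words with $i+j$ letters has norm at least $(1-2\sum_{d\ge1}9^{-d})U_iV_j=\frac34U_iV_j$. Finally, $U_i,V_j\ge3^{-k\ell}/\sqrt{\ell+1}$, which proves the bound.

Now choose $z$ to maximize the rank of $H(z)$. If $H(z)$ were singular, it would have unit null vectors with $u^\top H(z)=0$ and $H(z)v=0$. There is $\zeta$ with $u^\top H(\zeta)v\ne0$, and then $H(z+\epsilon\zeta)$ has larger rank for small $\epsilon\neq0$. This proves the first claim.

For the second, let $z'$ minimize $\sigma_{\min}(H(z'))+\frac{c_\ell}2\|z'-z\|$. Comparison with $z$ gives the distance bound. Suppose $\sigma=\sigma_{\min}(H(z'))>0$, with unit singular vectors satisfying $H(z')v=\sigma u$ and $u^*H(z')=\sigma v^*$. Choose a unit $\zeta$ with $u^*H(\zeta)v\ge c_\ell$. For small $\epsilon>0$,

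$$\|H(z'-\epsilon\zeta)^{-1}\|\ge|v^*H(z'-\epsilon\zeta)^{-1}u|\ge\frac1\sigma+\frac{\epsilon c_\ell}{\sigma^2}-O(\epsilon^2).$$

So $\sigma_{\min}$ decreases by at least $\epsilon c_\ell-O(\epsilon^2)$, contradicting minimality. ∎

Tube estimates of the following kind are classical (see Demmel, 1988). We give a short proof of a Gaussian version.

**Lemma A.7.** *Let $Q\ne0$ be a polynomial of degree at most $\Delta$ on $\mathbb C^m$. A standard complex Gaussian vector lies within distance $\rho$ of $\{Q=0\}$ with probability at most $128\Delta^3\rho^2$.*

*Proof.* Let $G(\theta,R)=\mathbb E\log|Q(\theta+R\xi)|$, where $\xi$ is a standard complex Gaussian vector. This expectation is finite. Apply Jensen's formula to $\zeta\mapsto Q(\theta+\zeta\xi)$ and use the phase invariance of $\xi$. For $R'\ge R$, this gives

$$0\le G(\theta,R')-G(\theta,R)\le\Delta\log(R'/R),$$

and the difference is at least $\log(R'/R)$ if $Q(\theta)=0$.

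Next, $G(\cdot,R)$ is $\Delta/R$-Lipschitz. Indeed, rotate so that the displacement is along the first coordinate, condition on the other coordinates of $\xi$, and factor $Q$ in the first variable. Each of the at most $\Delta$ factors contributes a function

$$a\mapsto\mathbb E\log|a+R\xi_1|=\mathbb E\log\max(|a|,R|\xi_1|).$$

Its radial derivative is $\Pr(R|\xi_1|\le|a|)/|a|\le1/R$.

Take $R=4\Delta\rho$ and put $F(\theta)=G(\theta,3R)-G(\theta,R)\ge0$. Within distance $\rho$ of a zero, $F\ge\log3-\frac14-\frac1{12}>\frac12$. For Gaussian $\theta$,

$$\mathbb EF(\theta)=G\big(0,\sqrt{1+9R^2}\big)-G\big(0,\sqrt{1+R^2}\big)\le4\Delta R^2 .$$

Markov's inequality finishes the proof. ∎

The next lemma is a tree version of the staircase argument for controllability (Paige, 1981).

**Lemma A.8.** *Consider multilinear maps $(W_\omega)$ on $\mathbb C^n$, for any set of symbols with given arities, with total norm at most $B$, where $B\ge1$. Let $P$ be a subterm-closed set of $n$ terms of size at most $\ell$. Suppose $X=(h(p))_{p\in P}$ remains invertible under every perturbation of the maps of norm at most $\rho\le1$. Then*

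$$\|X^{-1}\|\le\sqrt n\,\big(1+n(B/\rho)^\ell\big)^\ell .$$

*Proof.* Let $d(p)$ be the distance from $h(p)$ to the span of the other $h(p')$ with $p'\in P$ and $|p'|\le|p|$. We claim that $d(p)\ge\rho^{|p|}$.

Write $p=\omega(p_1,\dots,p_j)$, and let $u$ be the component of $h(p)$ orthogonal to that span. There is a row vector $\xi_i$ of norm $1/d(p_i)$ that takes the value $1$ on $h(p_i)$ and vanishes on the other $h(p')$ with $|p'|\le|p_i|$. Subtract $u(\xi_1\otimes\cdots\otimes\xi_j)$ from $W_\omega$.

If $p'=\omega(p'_1,\dots,p'_j)\ne p$ and $|p'|\le|p|$, then some $i$ has $p'_i\ne p_i$ and $|p'_i|\le|p_i|$. By induction on size, the perturbation therefore leaves every other $h(p')$ with $|p'|\le|p|$ unchanged. It moves $h(p)$ into their span, which makes $X$ singular. Its norm $d(p)/\prod_id(p_i)$ must then exceed $\rho$, and the claim follows by induction.

Now let $\|Xc\|=1$ and put $u_i=\sum_{|p|\le i}c_ph(p)$. For $|p|=i$ we have $|c_p|\le\rho^{-\ell}\|u_i\|$. Hence $\|u_{i-1}\|\le(1+n(B/\rho)^\ell)\|u_i\|$. Since $\|u_\ell\|=1$, every $|c_p|$ is at most $(1+n(B/\rho)^\ell)^\ell$. ∎

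Write $z(\lambda)=y+\lambda(y_0-y)$ and $\lambda_k=(1-\gamma)^k$, so that $y_k=z(\lambda_k)$.

**Lemma A.9.** *There is a moderate $K_0\ge1$ such that, with probability at least $1-\delta$, we have $\|\theta_0\|\le K_0$ and*

$$\|H(z(\lambda))^{-1}\|\le K_0/\lambda,\qquad\|\theta^c(z(\lambda))\|\le K_0\qquad\text{for all }\lambda\in(0,1].$$

*Proof.* For $\lambda\in(0,1]$, let $Q_\lambda(\theta)=\det H(y+\lambda(\Phi(\theta)-y))$. This polynomial has degree at most $n\ell$. It is nonzero, because $\det H\not\equiv0$ and the image of $\Phi$ contains the dense set $\{\det H\ne0\}$.

Let $\mathcal A$ be the event that $\|\theta_0\|^2\le3m/\delta$ and that $\theta_0$ is farther than $\rho=\sqrt{\delta/(384n^3\ell^3)}$ from $\{Q_1=0\}$. By Markov's inequality and Lemma A.7, $\Pr(\mathcal A)\ge1-2\delta/3$. All moderate bounds below are deterministic and hold on $\mathcal A$.

*Step 1: the initial matrix $H_0=H(y_0)$.* Since $Q_1=\det O\cdot\det X$, both $O$ and $X$ are invertible within distance $\rho$ of $\theta_0$. Lemma A.8 shows that $\|X(\theta_0)^{-1}\|$ is moderate.

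To treat $O$, introduce the letter matrices $A_\alpha=W_\alpha$ and $A_{\oplus q}=W_\oplus(\,\cdot\otimes h(q))$, $q\in P$. Collect these and the readouts into a vector $\varphi$, which has moderate norm. The rows of $O$ are the products $a_xA_{b_1}\cdots A_{b_i}$.

Perturb $\varphi$ to $\varphi'$ by at most $\rho'\le1$, treating the letter matrices as free parameters. Let $X'$ have column $A'_{b_1}\cdots A'_{b_i}W_\emptyset$ at $p=b_1(\cdots b_i(\emptyset))$. Then $\|X'-X\|$ is at most a moderate multiple of $\rho'$. For small $\rho'$, the matrix $X'$ is invertible, and the equations

$$W'_\oplus(\,\cdot\otimes X'\mathbf e_q)=A'_{\oplus q},\qquad q\in P,$$

define $W'_\oplus$. Let $\theta'=(W_\emptyset,(A'_\alpha),W'_\oplus,(a'_x))$. Induction on $p$ gives $X(\theta')=X'$, so the letter matrices of $\theta'$ are those of $\varphi'$.

Since $\|X^{-1}\|$ is moderate, we can choose $\rho'$, with $1/\rho'$ moderate, so that always $\|\theta'-\theta_0\|\le\rho$. The rows computed from $\varphi'$ are then independent. Apply Lemma A.8 with constants $a_x^\top$, unary maps $A_b^\top$, and $S$ as the set of terms. It shows that $\|O(\theta_0)^{-1}\|$ is moderate. Hence $\|H_0^{-1}\|$ is moderate, and Lemma A.4(2) applies at $\theta_0$ with moderate $\kappa$ and $\Gamma$.

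*Step 2: a fixed $\lambda$.* Put $g(\lambda)=\sigma_{\min}(H(z(\lambda)))/\lambda$, and let $0<\epsilon\le c_\ell/(8n\kappa)$. Suppose $g(\lambda)\le2\epsilon$. By Lemma A.6, there is $z'$ within $4\lambda\epsilon/c_\ell$ of $z(\lambda)$ with $\det H(z')=0$.

The point $y+(z'-y)/\lambda$ is within $4\epsilon/c_\ell$ of $y_0$. By Lemma A.4, it equals $\Phi(\theta')$ for some $\theta'$ within $4\Gamma\epsilon/c_\ell$ of $\theta_0$, and $Q_\lambda(\theta')=0$. Lemma A.7 now gives a moderate $K_1$, independent of $\lambda$, with

$$\Pr\big(\mathcal A\text{ and }g(\lambda)\le2\epsilon\big)\le K_1\epsilon^2.\tag{4}$$

*Step 3: all $\lambda$.* Let $B\ge1$ be a moderate bound on $\|H_0\|$. We claim that $\psi=1/(g+B)$ has a moderate Lipschitz constant $K_2\ge1$ on $(0,1]$. With $t=(1-\lambda)/\lambda$, we have $g=\sigma_{\min}(H_0+tH_y)$, so the claim is immediate on $[\frac12,1]$.

For $\lambda,\lambda'\le\frac12$, let $G=(H_0+tH_y)^{-1}$ and $G'=(H_0+t'H_y)^{-1}$. Using $H_y=H_yH_y^+H_y$,

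$$G'-G=(t-t')G'H_yG=\Big(\frac1{t'}-\frac1t\Big)(I-G'H_0)H_y^+(I-H_0G).$$

Writing $g=g(\lambda)$ and $g'=g(\lambda')$ and taking norms,

$$|1/g-1/g'|\le\Lambda\,|1/t-1/t'|\,(1+B/g)(1+B/g').$$

Equivalently, $|\psi(\lambda)-\psi(\lambda')|\le\Lambda|1/t-1/t'|\le4\Lambda|\lambda-\lambda'|$. Continuity extends this to the finitely many parameters at which an inverse does not exist. This proves the claim.

Take a uniform grid in $(0,1]$ with $\lceil6B^2K_2/\epsilon\rceil$ points. If $g\le\epsilon$ somewhere, then at a neighboring grid point

$$\psi\ge\frac1{B+\epsilon}-\frac{\epsilon}{6B^2}\ge\frac1{B+2\epsilon},$$

so $g\le2\epsilon$ there. By (4), this happens together with $\mathcal A$ with probability at most $7B^2K_1K_2\epsilon$. Choose $\epsilon$, with $1/\epsilon$ moderate, so that this is at most $\delta/3$. This proves the bound on $\|H(z(\lambda))^{-1}\|$.

*Step 4: the canonical network.* By completeness, $T_\omega(y)=H_yC_\omega$, where $C_\omega=H_y^+T_\omega(y)$ has moderate norm. Therefore

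$$W^c_\omega(z(\lambda))=C_\omega+\lambda H(z(\lambda))^{-1}\big(T_\omega(y_0)-H_0C_\omega\big)$$

has moderate norm, uniformly in $\lambda$. The readouts consist of entries of $z(\lambda)$, so they are moderate too. ∎

### A.4 The weights stay bounded

For a Hermitian $n\times n$ matrix $Z$, define $D_Z$ by $e^{tZ}\cdot\theta=e^{tD_Z}\theta$. On each parameter array, $D_Z$ is a sum of at most three multiplications by $\pm Z$. Thus $D_Z$ is Hermitian and $\|D_Z\|\le3\|Z\|$. Put $\mu_Z(\theta)=\langle\theta,D_Z\theta\rangle$.

Invariance of $\Phi$ gives $J(\theta)D_Z\theta=0$. Each step of (2) lies in the range of $J(\theta_k)^*$, so it is orthogonal to $D_Z\theta_k$. Expanding $\mu_Z(\theta_{k+1})$ and summing over steps gives

$$|\mu_Z(\theta_k)|\le3\|Z\|\Big(\|\theta_0\|^2+\sum_{i<k}\|\theta_{i+1}-\theta_i\|^2\Big).\tag{5}$$

**Lemma A.10.** *Let $z=\Phi(\theta)$ and $\|H(z)^{-1}\|\le\kappa$, with $\kappa\ge1$. If $|\mu_Z(\theta)|\le3B\|Z\|$ for all Hermitian $Z$, then*

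$$\|\theta\|\le6B\ell+\sqrt{1+\|\theta^c(z)\|^2+6B\log(\kappa n)}.$$

*Proof.* Take the polar decomposition $X(\theta)=e^ZU$, with $U$ unitary. The function $F(t)=\|e^{tD_Z}(U\cdot\theta^c(z))\|^2$ is a nonnegative combination of exponentials, hence convex. Unitary matrices act isometrically, so $F(0)=\|\theta^c(z)\|^2$. By Lemma A.3, $F(1)=\|\theta\|^2$ and $F'(1)=2\mu_Z(\theta)$. Convexity gives

$$\|\theta\|^2\le\|\theta^c(z)\|^2+6B\|Z\|.$$

Let $R=\max(1,\|\theta\|)$. By Lemma A.4,

$$\|Z\|=\log\max(\|X\|,\|X^{-1}\|)\le\log(\kappa n)+\ell\log R .$$

Hence $R^2\le1+\|\theta^c(z)\|^2+6B\log(\kappa n)+6B\ell R$, which implies the claim. ∎

### A.5 Gradient descent learns the target

**Theorem A.11 (End-to-end exact learning).** *There is an absolute constant $C$ with the following property. Let $f$ have rank $r\ge1$. Fix a complete design of order $n$, let $\ell,\delta,\Lambda$ be as in Appendix A.1, and put $K=\Lambda^{\ell^C}$. With probability at least $1-\delta$ over $\theta_0$, all of the following hold.*

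*(a) Let $\varepsilon\in(0,1)$, $0<\eta\le\varepsilon^C/K$ and $0<\gamma\le\eta\varepsilon^C/K$. Let $k\le\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$ be the first step with $(1-\gamma)^k\le\varepsilon$. Then*

$$|f_{\theta_k}(w)-f(w)|\le\varepsilon K^{|w|}\quad\text{for every example }w.$$

*(b) If $n=r$, $0<\eta\le1/K$ and $0<\gamma\le\eta/K$, then $|f_{\theta_k}(w)-f(w)|\le(1-\gamma)^kK^{|w|}$ for all $k$ and $w$. The weights converge to a network that computes $f$.*

*(c) Suppose $f$ is integer-valued and $\mathcal C$ is a complete codebook whose terms have size at most $\ell$. If $\varepsilon\le K^{-4\ell}$, the network in (a), once quantized, outputs $f(w)$ on every example $w$. For $n=r$, this also holds with Euclidean quantization.*

*Proof.* We work on the event of Lemma A.9. Let $\kappa\ge1$ bound $\|H(y_k)^{-1}\|$ over the steps under consideration, and put

$$Y=\max(1,\|y_0-y\|),\qquad\tau=\frac1{3m\kappa(1+K_0)}.$$

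The quantity $Y$ is moderate. By Lemma A.4, every $z$ within distance $\tau$ of $y_k$ satisfies

$$\|H(z)^{-1}\|\le2\kappa,\qquad\|\theta^c(z)\|\le K_0+1.\tag{6}$$

Let $R$ be the bound of Lemma A.10 under (6), with $B=K_0^2+1$. Let $\Gamma=6m(2\kappa nR^\ell)^7$. Each coordinate of $\Phi$ is obtained by evaluating a multilinear form of degree at most $\ell$ and norm at most one at $(\theta,\dots,\theta)$. Hence $\beta=m\ell^2(R+1)^\ell$ bounds the first two derivatives of $\Phi$ on the ball of radius $R+1$. Assume

$$\eta\le\beta^{-2},\qquad\gamma\le\frac{\eta\tau}{16\beta^2Y^2\Gamma^4}.\tag{7}$$

Put $\nu=4Y\Gamma^2\gamma/\eta$. Then $\nu\le\min(\tau,1/(\beta\Gamma^2))\le1$.

**Tracking.** Let $u_k=\Phi(\theta_k)-y_k$. We prove by induction that

$$\|u_k\|\le\nu\lambda_k,\qquad\|\theta_k\|\le R.$$

Both hold at $k=0$. Suppose they hold through step $k$. Then $\|\theta_{i+1}-\theta_i\|\le\eta\beta\nu\lambda_i$ for $i\le k$, so

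$$\sum_{i\le k}\|\theta_{i+1}-\theta_i\|^2\le\frac{\eta^2\beta^2\nu^2}{\gamma}=16\beta^2Y^2\Gamma^4\gamma\le1.\tag{8}$$

In particular, the next step stays in the ball of radius $R+1$. By (6) and Lemma A.4, we have $\Gamma^{-2}I\preceq JJ^*\preceq\beta^2I$ at $\theta_k$. Taylor's theorem and $\|y_{k+1}-y_k\|\le\gamma\lambda_kY$ give

$$\begin{aligned}\|u_{k+1}\|&\le(1-\eta\Gamma^{-2})\|u_k\|+\tfrac12\eta^2\beta^3\|u_k\|^2+\gamma\lambda_kY\\&\le\big(1-\tfrac12\eta\Gamma^{-2}\big)\nu\lambda_k+\gamma\lambda_kY\\&=(\nu-\gamma Y)\lambda_k\ \le\ \nu\lambda_{k+1}.\end{aligned}$$

Thus (6) holds at $\Phi(\theta_{k+1})$. By (5), (8) and Lemma A.10, $\|\theta_{k+1}\|\le R$. This completes the induction.

It follows that $\|\Phi(\theta_k)-y\|\le2Y\lambda_k$. The bound on $\theta^c$ in (6) does not involve $\kappa$. So Lemma A.5 gives, for large enough $C$,

$$|f_{\theta_k}(w)-f(w)|\le\lambda_kK^{|w|}\quad\text{for every example }w.\tag{9}$$

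**Part (a).** Up to the stopping time, $\lambda_k\ge\varepsilon/2$, so we may take $\kappa=2K_0/\varepsilon$. The bound $R$ is at most a moderate multiple of $1+\log\kappa$, and $(1+\log\kappa)^\ell\le\ell^\ell\kappa$. Hence $\beta$, $\Gamma$ and $1/\tau$ are at most moderate multiples of $\varepsilon^{-14}$. The hypotheses of (a) imply (7) for large enough $C$, and (9) applies.

**Part (b).** Here $\sigma_{\min}(H_y)\ge1/\Lambda$. For $\lambda\le1/(2\Lambda nY)$, this gives $\|H(z(\lambda))^{-1}\|\le2\Lambda$. For larger $\lambda$, use Lemma A.9. The moderate value $\kappa=2\Lambda nYK_0$ is therefore valid for all steps, and (9) holds for all $k$. The step lengths are summable, so the weights converge. The limit computes $f$ by (9).

**Part (c).** Examples $s[c]$ and $s[\omega(c_1,\dots,c_j)]$, with $s\in S$ and $c,c_i\in\mathcal C$, have size at most $3\ell$. By (a), their errors are at most $K^{-\ell}$. Let $t=\omega(c_1,\dots,c_j)$.

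If $c$ is equivalent to $t$, then $\|O(h(t)-h(c))\|\le2\sqrt nK^{-\ell}$. Otherwise, completeness of the design gives $s\in S$ for which $f(s[t])$ and $f(s[c])$ are different integers. The same norm is then at least $1-2K^{-\ell}$. Since the codebook is complete, quantization selects a term equivalent to $t$.

When $n=r$, the tracking argument applies with the moderate $\kappa$ of (b). Lemma A.4 then gives $\|O^{\pm1}\|\le K$. Since $\ell\ge4$, the gap between the two cases persists in Euclidean distance.

By induction and Lemma A.2(1), the quantized hidden vector of any term $t$ is $h(c)$ for some $c\in\mathcal C$ equivalent to $t$. The output on $x(t)$ is within $K^{-\ell}<\frac12$ of $f(x(c))=f(x(t))$, so it rounds correctly. ∎

*Proof of Theorem 5.1.* Items 1 and 2 are Theorem A.11, with $\varepsilon$, $\eta$ and $\gamma$ as large as (c) allows in item 2. An algorithm in Model 1 has finitely many outputs, so Lemmas A.1 and A.2 supply its rank bound, design and codebook.

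For the last assertion, let $r_0=|\mathcal M|^{2L}$ and suppose the outputs lie in $\{-N,\dots,N\}$. Take all terms $p$ and contexts $s$ with $|p|,|s[\emptyset]|\le r_02^{r_0}$. Enlarge the smaller set until the two have equal size, by adding a smallest missing term or by appending a letter $\alpha$ to a longest context. This design contains the one from Lemma A.2, so it is complete for every algorithm in the class. The terms of size less than $2^{(2N+1)^{r_0}}$ form a complete codebook.

The product of the squared nonzero singular values of the integer matrix $H_y$ is a positive integer. Hence $1/\sigma_r(H_y)\le(nN)^{r_0}$, and one value of $\Lambda$ serves the whole class. ∎

## B Proof of Theorems 6.1–6.4

**Message Flooding.** The target is the largest label in the tree. The column of a forest depends only on its largest label, taken to be $0$ for the empty forest. So $r\le M+1$. Let $P$ consist of $\emptyset$ and the single children with labels $1,\dots,M$, and let $S=\mathcal X$. Then $H_y=(\max(x,j))_{0\le x,j\le M}$.

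The differences of consecutive rows, together with the last row divided by $M$, form the triangular all-ones matrix. The inverse of that matrix has norm at most $2$, so $\|H_y^{-1}\|\le6$. The design is complete, and $P$ is a complete codebook. The training trees have at most three nodes, and we may take $\ell=6$. Theorem A.11(c) applies with $\Lambda=O(M/\delta)$, and $|\mathcal D|\le m=O(M^3)$. ∎

**Bellman–Ford and BFS.** Give sources the label $1$ and other nodes the label $0$. The column of a forest depends only on the distance $d\in\{0,\dots,M,\infty\}$ from its parent to its nearest source, with values above $M$ read as $\infty$. So $r\le M+2$.

Let $P$ consist of $\emptyset$ and, for each $d\le M$, one source child attached by an edge of weight $d$. Let $S$ consist of the contexts $1$, $0$, and $0\alpha$ with $\alpha=(0,i)$, $1\le i\le M$. The corresponding rows of $H_y$ are the all-ones row and the rows $\mathbf 1[d\le M-i]$ for $0\le i\le M$. Up to ordering, this is the triangular all-ones matrix. Thus the design is complete and $\|H_y^{-1}\|\le2$.

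The training trees have at most four nodes, and we may take $\ell=7$. Again $|\mathcal D|=O(M^3)$, and Theorem A.11(c) applies with codebook $P$ and $\Lambda=O(M/\delta)$. Its proof shows that the codewords are distinct and that each forest receives the codeword of its value $d$. Since weights are nonnegative, the lightest non-backtracking walk with at most $L$ edges from a non-source node to a source has the same weight as the lightest such path. This is the Bellman–Ford distance after $L$ rounds. ∎

**Finite-state dynamic programs.** Evaluating the recursion on terms defines a target $f$, and its output at $v$ after $L$ rounds is $f(T_L(v))$. The column of a term depends only on its value in $\mathcal M$, so $r\le|\mathcal M|$. Apply Lemma A.2 and Theorem A.11(c) with $n=r$, and use $|\mathcal D|\le m$. ∎

**Optimal number of examples.** Lemmas A.3 and A.6 do not use completeness. By Lemma A.3, the map $(g,z)\mapsto g\cdot\theta^c(z)$ is a biholomorphism from $GL_n(\mathbb C)\times\{\det H\ne0\}$ onto the open set $\{\theta:\det H(\Phi(\theta))\neq0\}$. Its inverse is $\theta\mapsto(X(\theta),\Phi(\theta))$. These sets are nonempty by Lemma A.6, so $n^2+|\mathcal D|=m$.

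Now take a complete design of order $r$, and any set $\mathcal D'$ of fewer than $|\mathcal D|$ examples. The functions $z\mapsto f_{\theta^c(z)}(w)-f(w)$, for $w\in\mathcal D'$, are holomorphic near $y$. They vanish at $y$ by Lemma A.5. There are fewer functions than variables, so $y$ is not an isolated common zero. Each common zero $z$ gives a width-$r$ network that fits $\mathcal D'$, and distinct zeros give networks that differ on $\mathcal D$. ∎
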